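# Determining the Sample Complexity of Finitely Smooth Deep Networks via Sketching and Local Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network of width $d$ that stays within Frobenius distance $R$ of its initialization can be learned from $\widetilde O(dR^2/\varepsilon^2)$ examples when its activation is the sigmoid or the softplus. Daniely and Granot, who proved this, asked whether it extends to all Lipschitz activations. We determine how the answer depends on the activation. If the activation has Hölder exponent $\alpha<\infty$, then at every fixed depth of at least three the sample complexity is

$$\min\{d^2,\ R^2d^{1+1/\alpha}\}/\varepsilon^2,$$

up to $d^{o(1)}$ and logarithmic factors. The lower bound holds at all large widths for piecewise smooth activations, and at infinitely many widths in general. For example, the answer for ELU networks is $R^2d^{3/2}/\varepsilon^2$ until it reaches the parameter count. Among activations with smooth tails, the sigmoid bound persists up to $d^{o(1)}$ exactly for the infinitely differentiable ones.

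## 1 Introduction

Neural networks often generalize from fewer examples than they have parameters. One proposed explanation is that training moves the weights only a short distance from their initialization [2, 12]. Daniely and Granot [4] made this quantitative for networks of constant depth and width $d$, with inputs in $[-1,1]^d$ and layers of bounded spectral norm. If each layer moves by at most $R$ in Frobenius norm, then $\widetilde O(dR^2/\varepsilon^2)$ examples suffice. For small $R$ this is far below the $\Theta(d^2)$ parameters.

Their proof uses the entire Taylor series of the activation. It covers the sigmoid and the softplus, but it does not apply once any derivative has a jump, as happens for ReLU, ELU, softsign and splines. For these activations the general bounds of [2, 13] give $\widetilde O(d^2R^2/\varepsilon^2)$, which for $R\ge1$ is no better than counting parameters. Daniely and Granot [5] later removed the smoothness requirement for two-layer networks. They posed the deep case as an open question and expected a positive answer for every element-wise Lipschitz activation.

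We settle this question by computing the exponent of $d$ as a function of the activation. It takes every value between those of the two known bounds.

### 1.1 Overview of Our Contributions

- We prove that $\widetilde O(R^2d^{1+1/\beta}/\varepsilon^2)$ examples suffice for every activation of Hölder smoothness $\beta$, at any fixed depth and any initialization of bounded spectral norm (Theorem 1). To our knowledge, this is the first bound in this setting that is polynomially below the parameter count for a finitely smooth activation such as ELU.

- We prove a matching lower bound for each individual activation (Theorem 2). It needs only three layers, of which only the first moves. By [5], two layers do not suffice.

- We conclude that the bound of [4] holds up to $d^{o(1)}$ if and only if the activation is $C^\infty$ (Corollary 1). A single jump, in a derivative of any order, costs a power of the width.

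| Activation | Exponent $\alpha$ | Previous upper bound | Sample complexity |
|---|---|---|---|
| ReLU, leaky ReLU, hard tanh | $1$ | $d^2$ | $d^2$ |
| ELU, softsign | $2$ | $d^2$ | $\min\{d^2,R^2d^{3/2}\}$ |
| first jump in the $j$-th derivative | $j$ | $d^2$ | $\min\{d^2,R^2d^{1+1/j}\}$ |

*Table 1: Depth at least three, $R\ge1$ and constant accuracy. Factors $d^{o(1)}$ are omitted.*

### 1.2 Related Works

Bounds in terms of spectral and Frobenius norms were developed in [2, 7, 13]; see also the recent preprint [18]. Vardi, Shamir and Srebro [15] showed that smoothness affects the dependence on width for one hidden layer. Initialization-dependent bounds for one hidden layer appear in [5, 9, 10].

The closest upper bound is that of [4]. We use its matrix sketch, its notion of an estimator, and its expansion of the activation around a median. We cut the expansion at a fixed degree and carry the truncation error through the layers alongside the sketching error, as Zandieh et al. [17] do for neural tangent kernels. Evaluating a Taylor polynomial on independent estimates is also a known way to reduce bias in statistics [8].

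The closest lower bounds are those of [5] and of Magen and Shamir [10]. They show that a linear layer followed by a *general* Lipschitz map can shatter a number of points linear in the width. As in [10], we store labels in the first layer and let the input supply an address. Our task is to build the decoding map from two layers of a prescribed element-wise activation. We use the standard line decoder for Reed–Muller codes [16] and the flattening effect of a randomized Hadamard transform [1]. Briët, Dvir and Gopi [3] earlier related locally decodable codes to the failure of uniform convergence for smooth functions on the cube.

### 1.3 Preliminaries: Estimators and Matrix Sketches

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product and $\otimes$ for the Kronecker product. Scalar functions act entrywise on vectors. The notation $\widetilde O$ hides powers of $\log(2d/\varepsilon)$.

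A class *shatters* $x_1,\dots,x_m$ if for each $y\in\{\pm1\}^m$ it contains an $f$ with $y_if(x_i)\ge1$ for all $i$. A random vector is a *$\tau$-estimator* of $z$ if its mean is $z$ and its covariance is at most $\tau^2I$.

The next lemma is a version of the sketch in [4]. Appendix A includes a proof.

**Lemma 1 (Matrix sketch).** Let $\Delta$ be a $d\times d$ or $1\times d$ matrix with $\|\Delta\|_F\le R$, and let $K\ge1$ be an integer. There is a random matrix $\widehat\Delta$, called a $K$-sketch of $\Delta$, such that:

1. $\mathbb E\widehat\Delta=\Delta$, and $\operatorname{Var}\langle V,\widehat\Delta\rangle\le3R^2\|V\|_F^2/K$ for every $V$.
2. $\widehat\Delta$ lies in a set of at most $(3d^3)^K$ matrices that does not depend on $\Delta$.

## 2 Networks and the Hölder Exponent

Throughout, the activation $\sigma:\mathbb R\to\mathbb R$ is 1-Lipschitz and has *smooth tails*: outside some compact interval it is $C^\infty$, with each derivative of positive order bounded.

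**Definition 1 (Networks near initialization).** Fix a depth $L$, a number $r$, and reference matrices $W_1^0,\dots,W_{L-1}^0\in\mathbb R^{d\times d}$ and $W_L^0\in\mathbb R^{1\times d}$ of spectral norm at most $r$. For $R\ge1$, the class $\mathcal N$ consists of the functions on $[-1,1]^d$ of the form

$$x\mapsto W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \|W_\ell\|\le r,\quad \|W_\ell-W_\ell^0\|_F\le R\ \text{ for all }\ell .$$

A *loss* is a map $\mathbb R\times\{\pm1\}\to[0,1]$ that is 1-Lipschitz in its first argument. The *sample complexity* $M(d,R,\varepsilon)$ is the least $m$ with the following property. For all reference matrices and every loss, some learner, given $m$ i.i.d. examples from any distribution, has expected risk at most $\varepsilon$ above the infimum over $\mathcal N$. The learner may output any predictor. We treat $\sigma$, $L$ and $r$ as constants.

**Definition 2 (Hölder exponent).** Let $\beta\ge1$ and $p=\lceil\beta\rceil-1$. We write $\sigma\in\mathcal C^\beta$ if the derivatives of orders $1,\dots,p$ exist and are bounded, and $\sigma^{(p)}$ is Hölder of order $\beta-p$ on $\mathbb R$. The *Hölder exponent* of $\sigma$ is

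$$\alpha=\sup\{\beta\ge1:\sigma\in\mathcal C^\beta\}\in[1,\infty].$$

These classes decrease with $\beta$. If $\sigma\in\mathcal C^\beta$, then its Taylor polynomial at $a$ satisfies

$$T_a(t)=\sum_{j=0}^p\frac{\sigma^{(j)}(a)}{j!}(t-a)^j,\qquad|\sigma(t)-T_a(t)|\le C|t-a|^\beta\quad\text{for all }a,t.\tag{1}$$

Since the tails are smooth, $\alpha=\infty$ exactly when $\sigma$ is $C^\infty$.

We call $\sigma$ *piecewise smooth* if finitely many points cut $\mathbb R$ into closed intervals on each of which it is $C^\infty$. If such a $\sigma$ is not $C^\infty$, then $\alpha$ is the lowest order of a derivative that jumps, and $\sigma\in\mathcal C^\alpha$.

## 3 Sketching Finitely Smooth Networks

A sketch with about $dR^2/\tau^2$ nonzero entries estimates each preactivation to within about $\tau$. Applying $\sigma$ directly to the estimates can create a bias of order $\tau$ in each neuron, and hence $\sqrt d\,\tau$ in the output. This forces $\tau\approx d^{-1/2}$ and leads to the bound $d^2R^2$.

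Algorithm 1 first fixes a coarse *anchor* for each preactivation. It then evaluates the Taylor polynomial at that anchor on independent estimates. The bias drops to order $\tau^\beta$ per neuron, while the noise stays of order $\tau$ in every direction. We can therefore afford $\tau\approx d^{-1/(2\beta)}$.

> **Algorithm 1: Anchored sketch of a network**
>
> 1. **Input:** weights $W_1,\dots,W_L$, points $x_1,\dots,x_m$, scale $\tau$, degree $p$.
> 2. Let $K=\lceil dR^2/\tau^2\rceil$, and let $n$ be the least odd integer above $8\ln(md)$. Each use of $\widehat W_\ell$ means $W_\ell^0$ plus a fresh $K$-sketch of $W_\ell-W_\ell^0$, shared by all $m$ points.
> 3. Let the procedure $\mathrm{Est}_1$ return $\widehat W_1x_i$ for every $i$.
> 4. **For** $\ell=1,\dots,L$:
>    - Run $\mathrm{Est}_\ell$ independently $n$ times. Fix $a_i^{(\ell)}$ as the coordinatewise median of its outputs at point $i$.
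>    - If $\ell<L$, let $\mathrm{Est}_{\ell+1}$ run $\mathrm{Est}_\ell$ independently $p$ times, obtain $X_{i,1},\dots,X_{i,p}$, and return
> $$\widehat W_{\ell+1}\sum_{j=0}^p\frac{\sigma^{(j)}(a_i^{(\ell)})}{j!}\odot\bigodot_{l=1}^j\big(X_{i,l}-a_i^{(\ell)}\big)\quad\text{for every }i.$$
> 5. **Return** $(a_1^{(L)},\dots,a_m^{(L)})$.

Counting the possible outputs gives our upper bound.

**Theorem 1.** Let $\sigma\in\mathcal C^\beta$, $R\ge1$ and $0<\varepsilon\le1$. For any reference matrices and any $m$ inputs, the restriction of $\mathcal N$ to these inputs has an $\varepsilon$-cover in $\ell_\infty$ whose cardinality has logarithm at most

$$C\,dR^2\Big(\varepsilon^{-2}+(d/\varepsilon^2)^{1/\beta}\Big)\log(2d)\log(2md),$$

where $C=C(\sigma,\beta,L,r)$. Moreover,

$$M(d,R,\varepsilon)=\widetilde O\big(\min\{d^2,R^2d^{1+1/\beta}\}/\varepsilon^2\big).$$

The proof is given in Appendix A.

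## 4 Shattering via Local Decoding

We now show that the bias left by Algorithm 1 reflects real capacity. Define the centered difference

$$D_u\sigma(t)=\tfrac12\big(\sigma(t+u)-\sigma(t-u)\big).$$

Let $c_1,\dots,c_Q$ be signs and let $w_1,\dots,w_Q$ be independent uniform signs. Substituting $w_lc_l$ for $w_l$ gives

$$\mathbb E_w\Big[\Big(\prod_lw_l\Big)\,\sigma\Big(t+u\sum_lw_lc_l\Big)\Big]=D_u^Q\sigma(t)\prod_lc_l.\tag{2}$$

Thus a neuron reads the parity of $Q$ signs, stored at amplitude $u$, with strength $D_u^Q\sigma(t)$. At a suitable $t$ this strength is about $u^\alpha$, with a loss only polynomial in $Q$.

A Reed–Muller code of length about $d$ stores nearly $d$ labels, and each label is the parity of many disjoint sets of symbols. Summing (2) over these sets gives an output of about $\sqrt d\,u^\alpha$. Hence $u\approx d^{-1/(2\alpha)}$ suffices. A codeword at this amplitude uses about $u^2$ of the budget $R^2$, so the first layer can hold $R^2d^{1/\alpha}$ codewords, up to a maximum of about $d$.

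The second layer is fixed, so it always examines the same sets of symbols. We therefore store each codeword in the Hadamard basis and let the input flip its signs. This translates the codeword and brings the required sets into position.

**Theorem 2.** Suppose $\alpha<\infty$. There is $r_0=r_0(\sigma)$ such that the following holds for every $r\ge r_0$, $L\ge3$ and $\eta>0$. For infinitely many $d$ and all $R\ge1$, there are reference matrices for which $\mathcal N$ shatters at least

$$m_*=d^{-\eta}\min\{d^2,R^2d^{1+1/\alpha}\}$$

points. Consequently, $M(d,R,\varepsilon)\ge m_*/(150\varepsilon^2)$ for $0<\varepsilon\le1/10$. If $\sigma$ is piecewise smooth, both statements hold for all sufficiently large $d$.

Appendix B proves the required facts about $\sigma$, and Appendix C builds the network. Letting $\beta$ tend to $\alpha$ in Theorem 1, or taking $\beta=1$ if $\alpha=1$, we obtain the following.

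**Corollary 1.** Fix $L\ge3$, $R\ge1$, $0<\varepsilon\le1/10$ and a sufficiently large $r$. If $\alpha<\infty$, then

$$\limsup_{d\to\infty}\frac{\log M(d,R,\varepsilon)}{\log d}=1+\frac1\alpha,$$

and the limit exists when $\sigma$ is piecewise smooth. Furthermore, $M(d,R,\varepsilon)\le d^{1+o(1)}$ if and only if $\sigma$ is $C^\infty$.

## 5 Discussion and Conclusion

From depth three on, the Hölder exponent of the activation determines the exponent of the sample complexity near initialization. Both bounds come from the same scale $d^{-1/(2\alpha)}$. Below it, a neuron can be replaced by a polynomial of fixed degree. Slightly above it, neurons can decode an error-correcting code.

**Limitations.** Our bounds differ by $d^{o(1)}$ and logarithmic factors, and we do not optimize the dependence on depth. The lower bound chooses both the inputs and the reference matrices. This is the setting of the upper bounds in [2, 4, 5], but it says nothing about a random initialization or a particular data distribution.

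## A Anchored Sketch: Claims and Invariants

In this appendix, constants depend only on $\sigma,\beta,L$ and $r$.

*Proof of Lemma 1:* We may assume $R=1$ and $\Delta\ne0$. Let $n_0\le d^2$ be the number of entries of $\Delta$. Choose an entry $e$ with probability

$$q_e=\frac{\Delta_e^2}{2\|\Delta\|_F^2}+\frac1{2n_0}.$$

Round $\Delta_e/q_e$ to an adjacent integer without bias, place the result at $e$, and set all other entries to zero. This matrix has mean $\Delta$. The second moment of its inner product with $V$ is at most

$$\sum_eV_e^2\Big(\frac{\Delta_e^2}{q_e}+\frac{q_e}4\Big)\le3\|V\|_F^2 .$$

By the AM–GM inequality, $|\Delta_e|/q_e\le d$. So the matrix has at most $d^2(2d+1)\le3d^3$ possible values. Averaging $K$ independent copies proves the lemma. ∎

The next lemma controls the nonlinear step.

**Lemma 2 (Taylor step).** Let $\tau\le1/2$, and let $X_1,\dots,X_p$ be i.i.d. $\tau$-estimators of $z$. Let $a$ be a fixed vector with $\|a-z\|_\infty\le2\tau$. Then

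$$Y=\sum_{j=0}^p\frac{\sigma^{(j)}(a)}{j!}\odot\bigodot_{l=1}^j(X_l-a)$$

is a $C\tau$-estimator of $T_a(z)$.

*Proof of Lemma 2:* Independence gives $\mathbb EY=T_a(z)$. Let $\Sigma$ be the covariance of $X_1$ and let $v=z-a$. The covariance of the $j$-th product is

$$(\Sigma+vv^\top)^{\odot j}-(vv^\top)^{\odot j}.$$

This is a sum of $2^j-1$ matrices of the form $\Sigma\odot B$, where $B$ is positive semidefinite with diagonal entries at most 1. The Schur product theorem gives $\Sigma\odot B\preceq\tau^2I\odot B\preceq\tau^2I$.

Hence, in any unit direction, the $j$-th summand of $Y$ has standard deviation at most $2^{j/2}\tau\|\sigma^{(j)}\|_\infty/j!$ for $j\ge1$. The summand $j=0$ is constant. Adding the standard deviations finishes the proof. ∎

Let $z_i^{(\ell)}$ be the true preactivation of layer $\ell$ at $x_i$, so that $z_i^{(L)}$ is the output.

**Lemma 3 (Invariants of Algorithm 1).** There are constants $C$ and $\tau_0>0$ such that the following holds for every network in $\mathcal N$ and every $\tau\le\tau_0$. There are outcomes of the sketches that define the anchors, and vectors $\tilde z_i^{(\ell)}$, such that for all $i$ and $\ell$:

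1. $\|\tilde z_i^{(\ell)}-z_i^{(\ell)}\|\le C\sqrt d\,\tau^\beta$.
2. With the earlier anchors fixed, a fresh run of $\mathrm{Est}_\ell$ gives a $C\tau$-estimator of $\tilde z_i^{(\ell)}$.
3. $\|a_i^{(\ell)}-\tilde z_i^{(\ell)}\|_\infty\le2C\tau$.

*Proof of Lemma 3:* We use induction on $\ell$, with a constant $C_\ell\geq1$ at layer $\ell$. At the end we choose $\tau_0$ so that $C_\ell\tau_0\le1/2$ for all $\ell\le L$.

At each layer, invariant 2 implies invariant 3 for some outcome. By Chebyshev's inequality, one run misses a given coordinate by more than $2C_\ell\tau$ with probability at most $1/4$. By Hoeffding's inequality, the median misses it with probability at most $e^{-n/8}<1/(md)$. So some outcome works for all points and coordinates, and we fix it.

**Base of induction.** Take $\tilde z_i^{(1)}=z_i^{(1)}$. By Lemma 1, $\widehat W_1x_i$ is unbiased, with variance at most $3R^2d/K\le3\tau^2$ in every unit direction.

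**Inductive step.** We omit the index $i$. Define

$$y=T_{a^{(\ell)}}(\tilde z^{(\ell)}),\qquad\tilde z^{(\ell+1)}=W_{\ell+1}y .$$

By (1), invariants 1 and 3, and the Lipschitz property,

$$\|y-\sigma(z^{(\ell)})\|\le\|y-\sigma(\tilde z^{(\ell)})\|+\|\tilde z^{(\ell)}-z^{(\ell)}\|=O(\sqrt d\,\tau^\beta).$$

Since $\|W_{\ell+1}\|\le r$, invariant 1 follows. All true hidden vectors have norm $O(\sqrt d)$, so we also get $\|y\|=O(\sqrt d)$.

By Lemma 2, $\mathrm{Est}_{\ell+1}$ returns $\widehat W_{\ell+1}Y$, where $Y$ is an $O(\tau)$-estimator of $y$ that is independent of $\widehat W_{\ell+1}$. The mean of this output is $\tilde z^{(\ell+1)}$. Also, $\mathbb E\|Y\|^2\le\|y\|^2+O(d\tau^2)=O(d)$. For a unit vector $v$, conditioning on $Y$ and applying Lemma 1 gives

$$\operatorname{Var}\langle v,\widehat W_{\ell+1}Y\rangle\le\operatorname{Var}\langle W_{\ell+1}^\top v,Y\rangle+\frac{3R^2}K\,\mathbb E\|Y\|^2=O(\tau^2).$$

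This is invariant 2. ∎

*Proof of Theorem 1:* Take $\tau=c\min\{\varepsilon,(\varepsilon/\sqrt d)^{1/\beta}\}$ for a small constant $c$. By Lemma 3, some output of Algorithm 1 is within $C\sqrt d\,\tau^\beta+2C\tau\le\varepsilon$ of the given network at all $m$ points.

The algorithm accesses the weights only through sketches. One run of $\mathrm{Est}_\ell$ uses at most $(p+1)^\ell$ sketches, so the algorithm uses $O(\log(2md))$ in total. Each has at most $(3d^3)^K$ possible values. This proves the covering bound.

On the spectral balls of radius $r$, the output is $O(\sqrt d)$-Lipschitz in each weight matrix. Discretizing the weights therefore gives a second cover, of log-cardinality $O(d^2\log(2d/\varepsilon))$. Together, the two covers bound the log-covering number by $n_1/\varepsilon^2$ for every $\varepsilon\le1$, where

$$n_1=O\big(\min\{d^2,R^2d^{1+1/\beta}\}\log^2(2md)\big).$$

Under such a covering bound, Dudley's inequality, in the form given in [4, Section 2], bounds the expected supremum of true risk minus empirical risk by $O(\sqrt{n_1/m}\,\log(2m))$. Empirical risk minimization, to within $\varepsilon/2$, then gives the bound on $M$. ∎

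## B Rough Activations: High-Order Differences and Gates

From now on $\alpha<\infty$. Let $\nu=\lfloor\alpha\rfloor+2$. Let $I$ be a compact interval whose interior contains the interval excluded in the definition of smooth tails. For $\delta>0$, call a scale $s\in(0,1)$ *$\delta$-rough* if

$$|D_s^\nu\sigma(t_s)|\ge s^{\alpha+\delta}\quad\text{for some }t_s\in I.$$

**Lemma 4 (Rough scales).** For every $\delta>0$ there are arbitrarily small $\delta$-rough scales. If $\sigma$ is piecewise smooth, then every sufficiently small scale is $\delta$-rough.

*Proof of Lemma 4:* We use the classical description of Hölder spaces by differences [6, Chapter 2]. Suppose $0<\gamma<\nu$ is not an integer, and a continuous function $f$ satisfies $|D_s^\nu f(t)|\le Cs^\gamma$ whenever $[t-\nu s,t+\nu s]\subseteq I$. Then $f$ has $\lfloor\gamma\rfloor$ continuous derivatives on $I$, and the last is Hölder of order $\gamma-\lfloor\gamma\rfloor$.

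If no small scale were $\delta$-rough, this would apply to $\sigma$ with some $\gamma>\alpha$. Together with the smooth tails it would give $\sigma\in\mathcal C^\gamma$, a contradiction.

Now let $\sigma$ be piecewise smooth, with a jump in its $\alpha$-th derivative at $t_0$. Then $\sigma(t_0+v)$ equals a polynomial of degree at most $\alpha$, plus $c\max(v,0)^\alpha$ with $c\ne0$, plus $O(|v|^{\alpha+1})$. Take $t_s=t_0-(\nu-1)s$. The difference annihilates the polynomial, and its only evaluation point to the right of $t_0$ is $t_0+s$. Thus $D_s^\nu\sigma(t_s)=2^{-\nu}cs^\alpha+O(s^{\alpha+1})$. ∎

**Parameters.** Fix an integer $k\ge30\alpha$, and put $\delta=1/k$ and $\beta=\max\{1,\alpha-\delta\}$. Then $\sigma\in\mathcal C^\beta$. If $\alpha>1$, we also require $\delta\le(\alpha-1)/2$.

Call a pair $(Q,s)$ *admissible* if $Q$ is a power of two, $s$ is $\delta$-rough, and

$$Q^{4-k/2}\le s^\alpha\le(Q/2)^{4-k/2}.\tag{3}$$

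By Lemma 4, infinitely many powers of two occur in admissible pairs. If $\sigma$ is piecewise smooth, all large ones do. Since (3) implies $s^{-\delta}\le Q$, admissible pairs satisfy

$$s^\beta\le Qs^\alpha,\qquad|D_s^\nu\sigma(t_s)|\ge Q^{-1}s^\alpha,\qquad Q^7s\to0\ \text{ as }Q\to\infty.\tag{4}$$

In the rest of the paper, $(Q,s)$ is admissible and $Q$ is sufficiently large in terms of $\sigma$, $k$ and $L$. Implicit constants may depend on $\sigma$ and $k$, but not on $R$.

We first pass from differences of order $\nu$ to differences of order $Q$, losing only a fixed power of $Q$. The argument averages over the step size, as in proofs of Jackson's theorem [6].

**Lemma 5 (High-order differences).** There are $t$ within distance 1 of $I$ and $u\in[Q^4s,2Q^4s]$ such that

$$|D_u^Q\sigma(t)|\ge Q^{-3}s^\alpha .$$

*Proof of Lemma 5:* Let $Z$ have a fixed $C^\infty$ density $\varphi$ supported in $[1,2]$. For $v\ne0$, put $\sigma_v(t)=\mathbb E\,\sigma(t+vZ)$. Then

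$$\sigma_v^{(\nu)}(t)=(-v)^{-\nu}\int\sigma(t+vz)\,\varphi^{(\nu)}(z)\,dz .$$

The function $\varphi^{(\nu)}$ is orthogonal to all polynomials of degree below $\nu$. Subtracting $T_t(t+vz)$ inside the integral and using (1) gives $\|\sigma_v^{(\nu)}\|_\infty=O(|v|^{\beta-\nu})$.

Let $\rho=Q^4s$ and $\pi_j=2^{-Q}\binom Q{Q/2+j}$. These weights sum to 1, and $\pi_0\ge1/Q$. Since $4$ divides $Q$, expanding the difference gives

$$\mathbb E\,D_{\rho Z}^Q\sigma=\pi_0\sigma+g,\qquad g=\sum_{0<|j|\le Q/2}(-1)^j\pi_j\,\sigma_{2j\rho}.$$

Using $\nu-\beta\ge1$ and (4), we get

$$|D_s^\nu g(t_s)|\le s^\nu\|g^{(\nu)}\|_\infty=O(s^\nu\rho^{\beta-\nu})=O(Q^{-4}s^\beta)=O(Q^{-3}s^\alpha).$$

On the other hand, $\pi_0|D_s^\nu\sigma(t_s)|\ge Q^{-2}s^\alpha$. Therefore

$$\big|D_s^\nu\,\mathbb E\,D_{\rho Z}^Q\sigma(t_s)\big|\ge\tfrac12Q^{-2}s^\alpha .$$

The quantity inside the absolute value is a signed average, of total weight 1, of values $D_u^Q\sigma(t)$ with $|t-t_s|\le\nu s$ and $u\in[\rho,2\rho]$. One of these values has the required size. ∎

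Next we build a gate that multiplies a small number by a sign. The sign enters only through the offsets of the neurons.

**Lemma 6 (Sign gate).** There are constants $c_0$ and $C_0$, depending on $\sigma$ but not on $k$, with the following property. For some $U\le Q^{c_0}$ there are $\lambda,\mu,b^+,b^-\in\mathbb R^U$ with $\|\lambda\|,\|\mu\|,\|b^\pm\|_\infty\le C_0$ such that

$$\Big|\sum_{l=1}^U\lambda_l\,\sigma(b_l^\pm+\mu_lv)\mp v\Big|\le Q^{-4}s^\alpha\qquad\text{for all }|v|\le Q^6s.$$

*Proof of Lemma 6:* Since $\sigma$ is Lipschitz and not affine, it is differentiable at two points $b,b'$ with $\sigma'(b)\ne\sigma'(b')$. In both cases below, exchanging $b$ and $b'$ in the offsets, with all weights unchanged, negates the output. It therefore suffices to approximate $v$.

**Case $\alpha>1$.** Choose $\gamma_0,\dots,\gamma_{\lceil\alpha\rceil}$ so that $\sum_l\gamma_lq(l)=q'(0)$ for every polynomial $q$ of degree at most $\lceil\alpha\rceil$. By (1),

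$$G(v):=\frac{\sum_l\gamma_l\big(\sigma(b+lv)-\sigma(b'+lv)\big)}{\sigma'(b)-\sigma'(b')}=v+O(|v|^\beta).$$

Take $T$ copies of these neurons, and divide their input and output weights by $\sqrt T$. This preserves the norms of both weight vectors. The resulting gate computes $\sqrt T\,G(v/\sqrt T)$. By (4), its error on $|v|\le Q^6s$ is

$$O\big(|v|^\beta T^{-(\beta-1)/2}\big)=O\big(Q^{6\alpha+1}s^\alpha\,T^{-(\alpha-1)/4}\big).$$

For $T=Q^{\lceil24(\alpha+1)/(\alpha-1)\rceil}$, this is $O(Q^{-5}s^\alpha)$.

**Case $\alpha=1$.** Let $V=Q^6s$, $T=Q^{22}$ and $h=V/T$. Define

$$G_b(v)=\frac1{\sqrt T}\sum_{l=0}^{T-1}\Big(\sigma\big(b+lh+v/\sqrt T\big)-\sigma(b+lh)\Big),\qquad\kappa_b=\frac{\sigma(b+V)-\sigma(b)}V .$$

Suppose first that $v=jV/\sqrt T$ for an integer $j$ with $|j|\le\sqrt T$. Then $v/\sqrt T=jh$, and the sum telescopes. What remains is $\operatorname{sgn}(j)$ times a sum of $|j|$ terms $\sigma(b+V+lh)-\sigma(b+lh)$ with $|l|\le|j|$. Each term is within $2|j|h$ of $\kappa_bV$. Hence $|G_b(v)-\kappa_bv|\le2V/\sqrt T$.

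Both $G_b$ and $v\mapsto\kappa_bv$ are 1-Lipschitz, so the error is at most $4V/\sqrt T=4Q^{-5}s$ for all $|v|\le V$. Since $V\to0$, we have $\kappa_b-\kappa_{b'}\to\sigma'(b)-\sigma'(b')\neq0$. The gate $(G_b-G_{b'})/(\kappa_b-\kappa_{b'})$ therefore has $4T$ neurons, weight vectors of bounded norm, and error $O(Q^{-5}s)$. ∎

## C Shattering Network: Construction and Proofs

### C.1 Flat Reed–Muller Codewords

Let $\mathbb F$ be the field with $Q$ elements, and let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Put $N=Q^{k+1}$, and index $\mathbb R^N$ by $\mathbb F^{k+1}$. Define

$$\chi_z(\xi)=\psi(\langle z,\xi\rangle),\qquad H_{z,\xi}=N^{-1/2}\chi_z(\xi).$$

The matrix $H$ is symmetric and orthogonal. Since $\chi_z\odot\chi_i=\chi_{z+i}$, every $c\in\mathbb R^N$ satisfies

$$\big(H(\chi_i\odot Hc)\big)(z)=c(i+z).\tag{5}$$

Choose $S\subset\mathbb F$ of size $\lfloor Q/(2k)\rfloor$. The set of *addresses* is $A=S^k\times\{0\}$. The set of *directions* is $\mathcal D=\mathbb F^k\times\{1\}$, and we write $P=|\mathcal D|=Q^k$.

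**Lemma 7 (Encoding).** Let $J\le N$ and $y\in\{\pm1\}^{[J]\times A}$. There is a matrix $\mathbf C=[c_1,\dots,c_J]\in\{-1,0,1\}^{N\times J}$ such that:

1. $\prod_{\zeta\in\mathbb F\setminus\{0\}}c_j(i+\zeta v)=y_{j,i}$ for all $j\in[J]$, $i\in A$ and $v\in\mathcal D$.
2. $\|Hc_j\|_\infty\le Q$ for all $j$.
3. $\|\mathbf C\|\le\sqrt{QN}$.

*Proof of Lemma 7:* Interpolation on $S^k$ gives a polynomial $\phi_j$ in the first $k$ variables, of total degree at most $Q/2$, with $\psi(\phi_j(i))=y_{j,i}$ for all $i\in A$. Let $h_1,\dots,h_J$ be independent uniformly random polynomials in $k+1$ variables of total degree at most $Q/2$. Put

$$g_j(z)=\phi_j(z)+z_{k+1}h_j(z),\qquad c_j(z)=\begin{cases}\psi(g_j(z))&\text{if }z_{k+1}\ne0,\\0&\text{if }z_{k+1}=0.\end{cases}$$

The polynomial $\zeta\mapsto g_j(i+\zeta v)$ has degree at most $Q-2$, so its values sum to zero over $\mathbb F$. The point $i+\zeta v$ has last coordinate $\zeta$, and $g_j(i)=\phi_j(i)$. Applying $\psi$ to the sum proves statement 1.

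The values of $h_j$ at any $Q/2$ distinct points are independent and uniform. So the nonzero entries of $c_j$ are $(Q/2)$-wise independent uniform signs. By Khintchine's inequality, the moment of order $Q/2$ of any entry of $Hc_j$ is at most $Q^{Q/4}$. By Markov's inequality and a union bound, statement 2 fails with probability at most $N^2Q^{-Q/4}$.

For statement 3 we use the matrix Chernoff bound [14]. If $X_j$ are independent positive semidefinite $N\times N$ matrices with $\|X_j\|\le B$ and $\|\sum_j\mathbb EX_j\|\le B$, then

$$\Pr\Big[\Big\|\sum_jX_j\Big\|\ge QB\Big]\le N(e/Q)^Q .$$

This applies to $X_j=c_jc_j^\top$ with $B=N$, because $\mathbb E\,c_jc_j^\top\preceq I$ and $J\le N$. Both failure probabilities tend to zero, so a suitable $\mathbf C$ exists. ∎

### C.2 Proof of Theorem 2

Take $t,u$ from Lemma 5, and write $\theta=D_u^Q\sigma(t)$. Take the gate of Lemma 6, and set

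$$J=\min\Big\{N,\ \Big\lfloor\frac{R^2}{C_0^2Qu^2}\Big\rfloor\Big\}.$$

By (4), $J\ge1$. We first build a network of depth three with fixed, bounded biases. For each labeling $y\in\{\pm1\}^{[J]\times A}$, fix a matrix $\mathbf C$ as in Lemma 7.

**Inputs.** Let $\mathbf X=[\omega_1,\dots,\omega_J]$ consist of $J$ distinct vectors $\chi_z$, so that $\mathbf X^\top\mathbf X=NI$. For $j\in[J]$ and $i\in A$, the input $x_{j,i}$ has two blocks. The first is $\omega_j$. The second has an entry $b_l^{\chi_i(\xi)}/C_0$ for each $l\in[U]$ and $\xi\in\mathbb F^{k+1}$, where the sign $\chi_i(\xi)$ selects $b^+$ or $b^-$. All entries lie in $[-1,1]$.

**First layer.** Define

$$\mathbf E_y=\frac{\sqrt Q\,u}N\,H\mathbf C\mathbf X^\top,\qquad W_1=[\,\mu\otimes\mathbf E_y,\ C_0I\,],\qquad W_1^0=[\,0,\ C_0I\,].$$

No other part of the network depends on $y$, and every later layer is its own reference matrix. By the choice of $J$ and Lemma 7,

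$$\|W_1-W_1^0\|_F\le C_0u\sqrt{QJ}\le R,\qquad\|W_1-W_1^0\|\le C_0Qu=o(1).$$

On input $x_{j,i}$, the neurons indexed by $\xi$ form a gate with sign $\chi_i(\xi)$ and argument $\sqrt Q\,u\,(Hc_j)(\xi)$. This argument has absolute value at most $Q^{3/2}u\le Q^6s$. Lemma 6 and (5) therefore give

$$H(\lambda^\top\otimes I)\,\sigma(W_1x_{j,i})=\sqrt Q\,u\,c_j(i+\cdot)+e_{j,i},\qquad\|e_{j,i}\|\le\sqrt N\,Q^{-4}s^\alpha.\tag{6}$$

**Second layer.** Draw independent uniform signs $w_{v,\zeta}$ for $v\in\mathcal D$ and $\zeta\in\mathbb F$. Let $\mathbf B\in\mathbb R^{P\times N}$ have entries $\mathbf B_{v,\zeta v}=w_{v,\zeta}/\sqrt Q$ for $\zeta\ne0$, and zeros elsewhere. Its rows have disjoint supports, so $\|\mathbf B\|\le1$.

The second layer has one neuron for each direction $v$. These neurons have weight matrix $\mathbf BH(\lambda^\top\otimes I)$, of norm at most $C_0$, and biases $t+uw_{v,0}$. By (6), neuron $v$ has preactivation

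$$z_v=t+uw_{v,0}+u\sum_{\zeta\ne0}w_{v,\zeta}\,c_j(i+\zeta v)+(\mathbf Be_{j,i})_v .$$

We add $P$ further neurons with constant preactivation $t$.

**Output.** The output is

$$F(x_{j,i})=\frac{\operatorname{sgn}\theta}{\sqrt P}\sum_{v\in\mathcal D}\Big(\prod_{\zeta\in\mathbb F}w_{v,\zeta}\Big)\big(\sigma(z_v)-\sigma(t)\big).$$

The output weights have norm $\sqrt2$. Put $\Gamma=\sqrt P\,|\theta|$. By Lemma 5 and (3),

$$\Gamma\ge Q^{k/2-3}s^\alpha\ge Q .$$

Replacing $e_{j,i}$ by zero changes $F$ by at most $\|e_{j,i}\|\le\Gamma/\sqrt Q$. After this replacement, the $P$ summands are independent, and each has absolute value at most $Qu$. By (2) and statement 1 of Lemma 7, each has mean $\theta y_{j,i}$. Hoeffding's inequality shows that, with probability at least $1-2e^{-Q^2/2}$,

$$|F(x_{j,i})-\Gamma y_{j,i}|\le\Gamma/\sqrt Q+Q^2u=o(\Gamma).\tag{7}$$

**Fixing the signs.** Let $m=J|A|\le N^2$. For each labeling, (7) holds at all $m$ inputs with probability at least $1/2$. Hence some fixed choice of $w$ works for at least $2^{m-1}$ labelings.

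We have $\sum_{l<\lfloor m/2\rfloor}\binom ml<2^{m-1}$. By the Sauer–Shelah lemma [11], these labelings realize every sign pattern on some set of $\lfloor m/2\rfloor$ inputs. By (7), this set is shattered.

**Larger depth.** Let $b$ be a point where $\sigma$ is differentiable and $\sigma'(b)\ne0$. Append a hidden layer with $P$ neurons of preactivation $b+F/\sqrt P$ and $P$ neurons of preactivation $b$. Its weight matrix has rank one and the same norm as the previous output vector. With output weights $\pm1/(\sqrt P\,\sigma'(b))$, the new network computes

$$\frac{\sqrt P}{\sigma'(b)}\Big(\sigma(b+F/\sqrt P)-\sigma(b)\Big).$$

Whenever (7) holds, $|F|/\sqrt P\le2|\theta|\le2u=o(1)$, so this value is $(1+o(1))F$. Repeating the step $L-3$ times preserves the shattering.

**Removing the biases.** The input and all layers have dimension at most $d'=2NQ^{c_0}$. Choose $b_0$ with $\sigma(b_0)\ne0$. Append $d'$ coordinates equal to 1 to the input, and append $d'$ neurons with preactivation $b_0$ to every hidden layer.

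Each of these constant blocks, and each bias vector, is obtained from the preceding constant block by a diagonal matrix with bounded entries. We include these matrices in the reference matrices. The resulting network has no biases and width at most $2d'\le Q^{k+c_0+2}$. All its spectral norms are bounded by some $r_0$ that depends only on $\sigma$. Padding with zeros places it in $\mathcal N$ for every $d$ with

$$Q^{k+c_0+2}\le d\le(2Q)^{k+c_0+2}.\tag{8}$$

**Counting the points.** We have $|A|=\Omega(Q^k)$ and $Qu^2\le4Q^9s^2$. By (3), $s^{-2}=\Omega(Q^{k/\alpha-8})$. Therefore

$$\lfloor m/2\rfloor=\Omega\big(\min\{Q^{2k},\ R^2Q^{k+k/\alpha-17}\}\big).$$

Since $c_0$ does not depend on $k$, we can choose $k$ so large that

$$\frac{2k}{k+c_0+2}\ge2-\frac\eta2,\qquad\frac{k+k/\alpha-17}{k+c_0+2}\ge1+\frac1\alpha-\frac\eta2 .$$

Then $\lfloor m/2\rfloor\ge m_*$ for every $d$ in (8) and every $R\ge1$, once $Q$ is large. As $Q$ ranges over admissible pairs, (8) covers infinitely many $d$. If $\sigma$ is piecewise smooth, it covers all large $d$.

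**From shattering to learning.** Suppose $m_0$ points are shattered. We use the standard testing argument. Take the loss $(1-y\bar v)/2$, where $\bar v$ is the prediction clipped to $[-1,1]$, and put $\gamma=5\varepsilon\le1/2$. Draw hidden signs $y_1,\dots,y_{m_0}$ uniformly. An example is a uniformly chosen shattered point, say the $i$-th, together with a label of mean $\gamma y_i$.

The class attains risk $(1-\gamma)/2$. A learner that predicts $v_i$ at the $i$-th point thus has excess risk

$$\frac\gamma{2m_0}\sum_i(1-y_i\bar v_i).$$

Flipping $y_i$ changes the law of $n$ examples by at most $3\gamma^2n/m_0$ in Kullback–Leibler divergence. If $n\le m_0/(6\gamma^2)$, Pinsker's inequality bounds the total variation distance by $1/2$, so $\mathbb E[y_i\bar v_i]\le1/2$. The expected excess risk is then at least $\gamma/4>\varepsilon$. Hence $M(d,R,\varepsilon)\ge m_0/(150\varepsilon^2)$, and Theorem 2 follows. ∎
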